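\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\Few}{\mathrm{Few}}

\title{Description Complexity of Unary Structures without Formula Size Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The first-order description complexity of a finite model is the least size of a sentence that singles it out, up to isomorphism, among the models of the same size. Jaakkola, Kuusisto and Vilander bounded this quantity from above and below for models over a fixed finite unary vocabulary $\tau \neq \emptyset$. They deduced that its average over the models of size $n$ is asymptotically $3n/2^{|\tau|}$. We give a short, self-contained proof of these results, with the same constants. The lower bound takes one back-and-forth argument, which remembers only the variables that are compared with a later variable. The upper bounds come from one formula and its negation, and the average follows from a variance computation. In a separate addition, we show that the lower bound is tight up to a square-root term for models realizing at least two types. This refutes a conjecture of the same authors.
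\end{abstract}

\section{Introduction}

This paper concerns the length of first-order definitions of finite unary structures. Up to isomorphism, such a structure is a list of numbers: for each \emph{type}, that is, each combination of the unary predicates, we record how many points realize it. To define the structure one must therefore count, and the question is how cheaply first-order logic $\FO$ can do so.

Fix a finite, nonempty unary vocabulary $\tau$, and let $t = 2^{|\tau|}$ be the number of types. The \emph{description complexity} $C(\MM)$ of a $\tau$-model $\MM$ of size $n$ is the least size of a sentence that defines $\MM$ among the models of size $n$. Let $n_1 \leq \dots \leq n_t$ be the numbers of points of the different types in $\MM$, and put $c_\tau = 15|\tau|2^{|\tau|}$. The main result of Jaakkola, Kuusisto and Vilander \cite{JKV} consists of the bounds
\begin{equation}\label{eq:bounds}
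    3n_{t-1} - 3 \;\leq\; C(\MM) \;\leq\; \min(3n_t,\, 6n_{t-1}) + c_\tau
\end{equation}
and their consequence that, for a uniformly random model of size $n \to \infty$,
\begin{equation}\label{eq:mean}
    \mathbb{E}_n[C] \sim 3n/2^{|\tau|}.
\end{equation}
These are Theorems 1, 4 and 5 of \cite{JKV}. Throughout, we refer to the arXiv version of that paper.

\subsection{Contributions}

We give a simpler proof of \eqref{eq:bounds} and \eqref{eq:mean}. The largest saving is in the lower bound. The proof in \cite{JKV} sets up a formula size game on sets of models and invokes the theorem that the game characterizes formula size. It then proves one strategy lemma for quantifiers and another for connectives, and finally runs a strategy separately on each connected component of a graph on the variables.

We replace these steps by one observation. In a prenex sentence, let each equality \emph{mark} the earlier of its two variables. Every marked variable costs three symbols: a quantifier, an atomic formula and a connective. The value of an unmarked variable is never compared with a later value, so a back-and-forth argument need not avoid it when looking for a fresh point. Thus a single parameter, the number of marked variables, controls both the size of a sentence and how far it can count.

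For the upper bounds, \cite{JKV} uses two recursively defined families of formulas, one for ``at least'' and one for ``at most''. We use one formula with a free variable, and obtain ``at least'' by negating it. For the expectation, the variance of the binomial distribution replaces Chernoff bounds and the division into balanced and unbalanced models. It also gives the explicit error term $3\sqrt{n} + c_\tau$. The bounds of \cite{JKV} for limited quantifier rank follow from the same two lemmas as \eqref{eq:bounds}.

After completing this proof, we add a new result which shows that a more elaborate lower bound method would gain little. For fixed $\tau$ and $n_{t-1} \geq 1$, we have $C(\MM) = 3n_{t-1} + \mathcal{O}(\sqrt{n_{t-1}})$. Hence the upper bound in \eqref{eq:bounds} is not always tight up to an additive constant, contrary to a conjecture in \cite[Section 6]{JKV}.

\subsection{Related work, techniques and applications}

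The closest work is \cite{JKV}, which contains the only earlier proof of \eqref{eq:bounds} and \eqref{eq:mean} that we know of. We keep several of its ideas. Our lower bound uses the same pair of models and the same passage to prenex form. Our counting formula is a streamlined form of its ``at most'' formula. In particular, the idea of letting the first variable select a type, so that all types share one block of quantifiers and one nested chain of equalities, is due to \cite{JKV}.

Games for formula size were developed by, among others, Adler and Immerman \cite{AI} and Hella and V\"a\"an\"anen \cite{HV}, whose game is the one adapted in \cite{JKV}. Fournier and Tur\'an \cite{FT} recently extended such games to counting logic. We need only the classical back-and-forth method of Fra\"iss\'e and Ehrenfeucht. Forgetting values that are no longer needed is familiar from pebble games \cite{Immerman}; our point is to charge each remembered value to an equality of the sentence. Section \ref{sec:tight} uses the known device of letting quantifiers merge several occurrences of a subformula into one; see \cite{FR,BJ}.

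In \cite{JKV}, the bounds on description complexity are applied to relate it to Shannon and Boltzmann entropy. Those applications use only the statements of the bounds, so we do not repeat them. Nor do we treat the comparison of the two entropies, which does not involve logic.

Section \ref{sec:prelim} fixes the notation. Sections \ref{sec:upper} and \ref{sec:lower} prove the two sides of \eqref{eq:bounds}, and Section \ref{sec:mean} proves \eqref{eq:mean}. Section \ref{sec:tight} contains the additional tightness result, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{JKV} and write $k = |\tau| \geq 1$, so that $t = 2^k \geq 2$ and $c_\tau = 15kt$. Formulas are built from the \textbf{atomic formulas} $x = y$, $x \neq y$, $P(x)$ and $\neg P(x)$, where $P \in \tau$, using $\land$, $\lor$, $\exists$ and $\forall$. We write $\neg\varphi$ for the result of pushing the negation down to the atomic formulas, and $\varphi \to \psi$ for $\neg\varphi \lor \psi$. An empty conjunction or disjunction is dropped together with the connective attaching it.

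The \textbf{size} of a formula counts its quantifiers, atomic formulas and binary connectives. With $q$ quantifiers and $a$ occurrences of atomic formulas, the size is thus
\begin{equation}\label{eq:size}
    q + 2a - 1.
\end{equation}
The \textbf{quantifier rank} is the nesting depth of quantifiers. Negation changes neither size nor rank. By renaming bound variables and moving quantifiers to the front, every sentence can be put in \textbf{prenex form} $Q_1x_1 \dots Q_qx_q\,\psi$, with distinct variables $x_i$ and quantifier-free $\psi$. This does not change its size.

A \textbf{model of size $n$} is a $\tau$-structure with domain $\{1, \dots, n\}$, where $n \geq 1$. A \textbf{type} is a set $\pi \subseteq \tau$. A point has type $\pi$ if it satisfies
\[
    \pi(x) := \bigwedge_{P \in \pi} P(x) \land \bigwedge_{P \in \tau \setminus \pi} \neg P(x),
\]
and $|\pi|_\MM$, or just $|\pi|$, is the number of such points in $\MM$. Two models are isomorphic exactly when these numbers agree. Given $\MM$, we list all types as $\pi_1, \dots, \pi_t$ so that the \textbf{type counts} $n_i := |\pi_i|_\MM$ satisfy $n_1 \leq \dots \leq n_t$. A sentence \textbf{defines} a model $\MM$ of size $n$ if its models of size $n$ are exactly those isomorphic to $\MM$, and $C(\MM)$ is the least size of such a sentence.

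For $d \geq 1$ and models of size $n$, write $\MM \equiv_d \MM'$ if
\[
    \min(|\pi|_\MM, d) = \min(|\pi|_{\MM'}, d) \quad \text{for every type } \pi.
\]
The \textbf{$d$-description complexity} $C_d(\MM)$ is the least size of a sentence of rank at most $d$ whose models of size $n$ form the $\equiv_d$-class of $\MM$. In this context we write $m_i := \min(n_i, d)$.

\section{Upper bound formulas}\label{sec:upper}

Our upper bounds rest on a formula saying that the type of a given point has few points.

\begin{lemma}\label{lem:few}
    Let $f$ map the types to $\{0, \dots, N\}$. There is a formula $\Few_f(x_1)$, of rank at most $N$ and size less than $3N + 5kt$, which in every model holds at a point of type $\pi$ iff $|\pi| \leq f(\pi)$.
\end{lemma}
\begin{proof}
    We may assume that $N = \max f$. If $N = 0$, take $x_1 \neq x_1$. Otherwise put $\gamma_i := \bigwedge_{\pi : f(\pi) = i} \neg\pi(y)$ for $i < N$, and let
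    \begin{align*}
        \theta &:= \gamma_0 \land (y = x_1 \lor (\gamma_1 \land (y = x_2 \lor \dots \lor (\gamma_{N-1} \land y = x_N) \dots ))), \\
        \delta &:= \bigvee_{P \in \tau} \big( (P(x_1) \land \neg P(y)) \lor (\neg P(x_1) \land P(y)) \big), \\
        \Few_f(x_1) &:= \exists x_2 \dots \exists x_N \forall y\, (\delta \lor \theta).
    \end{align*}
    Suppose that $x_1$ has type $\pi$. Then $\delta$ fails exactly when $y$ has type $\pi$. For such $y$, the guard $\gamma_i$ fails iff $i = f(\pi)$, so $\theta$ says that $y \in \{x_1, \dots, x_{f(\pi)}\}$. Thus $\Few_f(x_1)$ says that the points of type $\pi$ are covered by the first $f(\pi)$ entries of some list starting with $x_1$. As $x_1$ is one of those points, this means that $|\pi| \leq f(\pi)$.

    Each type with $f(\pi) < N$ occurs in exactly one guard, and there are at most $t-1$ such types. So the formula has $N$ quantifiers and at most $N + k(t-1) + 4k$ atomic formulas. By \eqref{eq:size}, its size is less than $3N + 2kt + 6k \leq 3N + 5kt$.
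\end{proof}

Now let $S$ be a nonempty set of types and $f : S \to \{0, \dots, N\}$. Extend $f$ by zero outside $S$, let $g := \max(f-1, 0)$, and define
\begin{align*}
    \mathrm{AtMost}_f &:= \forall x_1 \Big( \Few_f(x_1) \lor \bigvee_{\pi \notin S} \pi(x_1) \Big), \\
    \mathrm{AtLeast}_f &:= \big( \forall x_1 \neg\Few_g(x_1) \big) \land \bigwedge_{\pi : f(\pi) > 0} \exists x\, \pi(x).
\end{align*}
By Lemma \ref{lem:few}, the first sentence says that $|\pi| \leq f(\pi)$ for all $\pi \in S$, and the second that $|\pi| \geq f(\pi)$ for all $\pi \in S$. Their ranks are at most $N+1$ and $\max(N,1)$. Their sizes are at most
\begin{align*}
    3N + 5kt + 2k(t-1) &< 3N + 7kt \quad \text{and} \\
    3N + 5kt + (2k+1)t &\leq 3N + 8kt,
\end{align*}
respectively. The strict inequality leaves room for a conjunction joining them.

\begin{theorem}\label{thm:upper}
    Every model $\MM$ with type counts $n_1 \leq \dots \leq n_t$ satisfies $C(\MM) \leq \min(3n_t, 6n_{t-1}) + c_\tau$.
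\end{theorem}
\begin{proof}
    In every model of size $n$, the type counts sum to $n$. So if $f(\pi_i) = n_i$ on all types, then $\mathrm{AtMost}_f$ defines $\MM$. Its size is less than $3n_t + 7kt$. For the same reason, if $f$ is restricted to $S = \{\pi_1, \dots, \pi_{t-1}\}$, then $\mathrm{AtMost}_f \land \mathrm{AtLeast}_f$ defines $\MM$. Its size is at most $6n_{t-1} + 15kt$.
\end{proof}

The same sentences give the bounds for limited rank \cite[Theorem 2]{JKV}.

\begin{corollary}
    Let $m$ be the largest $m_i$ below $d$, or $0$ if there is none. Then $C_d(\MM) \leq 3d + 3m + c_\tau$. If $m_{t-1} < d$, then also $C_d(\MM) \leq 6m_{t-1} + c_\tau$.
\end{corollary}
\begin{proof}
    Let $f(\pi_i) = m_i$ on all types, and let $f'$ be its restriction to the types with $m_i < d$. The class of $\MM$ is defined by $\mathrm{AtLeast}_f \land \mathrm{AtMost}_{f'}$, where the second conjunct is omitted if there are no such types. This has rank at most $d$ and size at most $3d + 3m + c_\tau$. If $m_{t-1} < d$, then $m_{t-1} = n_{t-1}$ and the class is the isomorphism class of $\MM$. The second sentence in the proof of Theorem \ref{thm:upper} defines it with rank at most $n_{t-1} + 1 \leq d$.
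\end{proof}

\section{Lower bounds via marked variables}\label{sec:lower}

It is classical that $\equiv_d$-equivalent models agree on sentences of rank at most $d$. The next lemma is the counterpart of this fact for size.

\begin{lemma}\label{lem:marked}
    If $\MM \equiv_d \MM'$, then $\MM$ and $\MM'$ satisfy the same sentences of size less than $3d$.
\end{lemma}
\begin{proof}
    Let $Q_1x_1 \dots Q_qx_q\,\psi$ be such a sentence in prenex form. Call $x_h$ \textbf{marked} if $\psi$ contains an equality or inequality between $x_h$ and some $x_j$ with $j > h$. Let $p$ be the number of marked variables. Each atomic formula marks at most one variable, and $x_q$ is unmarked. By \eqref{eq:size}, the size is at least $(p+1) + 2p - 1 = 3p$. Hence $p < d$.

    For $0 \leq i \leq q$, call tuples $(a_1, \dots, a_i)$ in $\MM$ and $(b_1, \dots, b_i)$ in $\MM'$ \textbf{similar} if $a_j$ and $b_j$ have the same type for all $j \leq i$, and
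    \[
        a_h = a_j \iff b_h = b_j \qquad \text{whenever $h < j \leq i$ and $x_h$ is marked.}
    \]
    We claim that if $i < q$, then for every point $a$ of $\MM$ there is a point $b$ of $\MM'$ such that appending $a$ and $b$ to similar $i$-tuples keeps them similar.

    Let $A$ and $B$ be the sets of entries at marked positions in the two tuples. By similarity, the map $a_h \mapsto b_h$, for marked $x_h$, is a well-defined bijection from $A$ to $B$ that preserves types. If $a \in A$, let $b$ be its image. If $a \notin A$, then any $b \notin B$ of the same type $\pi$ as $a$ will do. To see that one exists, let $e$ be the number of points of type $\pi$ in $A$, and hence in $B$. Since $a \notin A$ and $e \leq p < d$, we have
    \[
        e < \min(|\pi|_\MM, d) \leq |\pi|_{\MM'}.
    \]
    This proves the claim. By symmetry, it also holds with the models exchanged.

    By the definition of marking, similar $q$-tuples agree on every atomic formula occurring in $\psi$, and so on $\psi$. Using the claim at each quantifier, downward induction on $i$ shows that similar $i$-tuples agree on $Q_{i+1}x_{i+1} \dots Q_qx_q\,\psi$. The case $i = 0$ is the lemma.
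\end{proof}

\begin{theorem}\label{thm:lower}
    Every model $\MM$ with type counts $n_1 \leq \dots \leq n_t$ satisfies $C(\MM) \geq 3n_{t-1} - 3$.
\end{theorem}
\begin{proof}
    We may assume that $n_{t-1} \geq 2$. Obtain $\MM'$ by moving one point from type $\pi_{t-1}$ to type $\pi_t$. Both types have at least $n_{t-1} - 1$ points in both models, so $\MM \equiv_{n_{t-1}-1} \MM'$. A sentence defining $\MM$ fails in $\MM'$, so by Lemma \ref{lem:marked} its size is at least $3(n_{t-1} - 1)$.
\end{proof}

Again the version for limited rank \cite[Corollary 3]{JKV} follows.

\begin{corollary}
    A sentence of any rank that defines the $\equiv_d$-class of $\MM$ has size at least $3m_{t-1} - 3$. In particular, $C_d(\MM) \geq 3m_{t-1} - 3$.
\end{corollary}
\begin{proof}
    Assume that $m_{t-1} \geq 2$. The class contains a model with exactly $m_i$ points of type $\pi_i$ for each $i < t$, and with at least $n_t \geq m_{t-1}$ points of type $\pi_t$. Moving one of its points from $\pi_{t-1}$ to $\pi_t$ gives an $\equiv_{m_{t-1}-1}$-equivalent model outside the class. Now apply Lemma \ref{lem:marked}.
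\end{proof}

\section{Expected description complexity}\label{sec:mean}

Let $\mathbb{E}_n$ denote the average over all $2^{kn}$ models of size $n$.

\begin{theorem}\label{thm:mean}
    For all $n \geq 1$ we have $\big| \mathbb{E}_n[C] - 3n/2^{|\tau|} \big| \leq 3\sqrt{n} + c_\tau$. In particular, $\mathbb{E}_n[C] \sim 3n/2^{|\tau|}$ for fixed $\tau$.
\end{theorem}
\begin{proof}
    Let $D(\MM) := \max_\pi \big| |\pi|_\MM - n/t \big|$. Both $n_{t-1}$ and $n_t$ lie within $D(\MM)$ of $n/t$. So Theorems \ref{thm:upper} and \ref{thm:lower} give, for every $\MM$,
    \[
        |C(\MM) - 3n/t| \leq 3D(\MM) + c_\tau.
    \]
    For each fixed type $\pi$, the number $|\pi|$ is binomially distributed with parameters $n$ and $1/t$. Therefore
    \[
        \mathbb{E}_n[D]^2 \leq \mathbb{E}_n[D^2] \leq \sum_\pi \operatorname{Var}(|\pi|) = n(1 - 1/t) \leq n.
    \]
    Averaging the first inequality now proves the theorem.
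\end{proof}

This completes the proof of \eqref{eq:bounds} and \eqref{eq:mean}.

\section{Tightness of the lower bound}\label{sec:tight}

Nothing above depends on this section. The bound $6n_{t-1} + c_\tau$ pays for ``at most'' and ``at least'' separately. We show that one set of equalities can serve both purposes. As in \cite{JKV}, we express that a set has at least $j$ points by saying that no $j-1$ points cover it.

\begin{theorem}\label{thm:tight}
    For models $\MM$ with $n_{t-1} \geq 1$ we have $C(\MM) = 3n_{t-1} + \mathcal{O}(\sqrt{n_{t-1}})$, where the implied constant depends only on $\tau$.
\end{theorem}
\begin{proof}
    Let $b := \lceil \sqrt{n_{t-1}}\, \rceil$. By Theorem \ref{thm:lower}, it suffices to express in size $3b^2 + \mathcal{O}(b)$ that $|\pi_i| = n_i$ for all $i < t$. The sentences of Section \ref{sec:upper} handle the indices with $n_i < 2b$ in size $\mathcal{O}(b)$. Let $I$ be the set of the other indices $i < t$, which we may assume is nonempty. For $i \in I$, write $n_i = a_ib + r_i$ with $2 \leq a_i \leq b$ and $0 \leq r_i < b$.

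    The plan is to set aside $r_i$ points of type $\pi_i$ and to arrange the rest in $a_i$ rows of length $b$. We use a $b \times b$ array $\overline{x}$ of variables $x_{gh}$ and row labels $\overline{u} = (u_1, \dots, u_b)$. Define
    \begin{align*}
        \Delta &:= \forall z_1 \dots \forall z_{b-1} \exists y \Big( \Big( \bigvee_{g \leq b} y = u_g \Big) \land \bigwedge_{h < b} y \neq z_h \Big), \\
        \rho(v,y) &:= \bigvee_{g \leq b} \Big( v = u_g \land \bigvee_{h \leq b} y = x_{gh} \Big), \\
        L_i(v) &:= \bigvee_{g \leq a_i} v = u_g, \qquad U_i(y) := \pi_i(y) \land \bigwedge_{g \leq r_i} y \neq u_g.
    \end{align*}
    Here $\Delta$ says that the labels are distinct, and $\rho(v,y)$ then says that $y$ lies in the row labelled $v$. Let $\eta_i$ be the conjunction of $\bigwedge_{g \leq b} \pi_i(u_g)$ and the implications
    \begin{align*}
        (w = w' \land U_i(w)) &\to (L_i(v) \land y = w), \\
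        (w \neq w' \land L_i(w) \land L_i(w')) &\to \Big( (v = w \lor v = w') \land U_i(y) \land \bigwedge_{h < 2b} y \neq z_h \Big).
    \end{align*}
    With $\overline{z} = (z_1, \dots, z_{2b-1})$, put
    \[
        \Phi(x) := \exists \overline{u}\, \exists \overline{x} \Big( \Delta \land \forall w \forall w' \forall \overline{z}\, \exists v \exists y \Big( \rho(v,y) \land \bigwedge_{i \in I} (\pi_i(x) \to \eta_i) \Big) \Big).
    \]

    Consider any model of size $n$ and a point $x$ of type $\pi_i$. If $i \notin I$, then $\Phi(x)$ holds, because $n \geq b$. Suppose that $i \in I$. Write $R_g$ for the set of entries in row $g$, and $U$ for the set defined by $U_i$. The premises of the two implications exclude each other, and if both fail, one can take $v = u_1$ and $y = x_{11}$. So $\Phi(x)$ says that there are distinct labels of type $\pi_i$ and an array such that
    \[
        U \subseteq R_1 \cup \dots \cup R_{a_i} \quad \text{and} \quad |U \cap (R_g \cup R_{g'})| \geq 2b \ \text{ for all } g < g' \leq a_i.
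    \]
    Each row has at most $b$ points and $a_i \geq 2$. Hence these conditions hold iff $R_1, \dots, R_{a_i}$ partition $U$ into sets of size $b$. Since $|U| = |\pi_i| - r_i$, such labels and such an array exist iff $|\pi_i| = n_i$.

    Thus $\forall x\, \Phi(x) \land \bigwedge_{i \in I} \exists x\, \pi_i(x)$ says that $|\pi_i| = n_i$ for all $i \in I$. The array contributes $b^2$ quantifiers and $b^2$ atomic formulas, and there are $\mathcal{O}(b)$ others of each kind. By \eqref{eq:size}, the size is $3b^2 + \mathcal{O}(b)$.
\end{proof}

For example, let $n$ be divisible by $3$ and let $\MM$ have the type counts $(0, \dots, 0, n/3, 2n/3)$. The upper bound in \eqref{eq:bounds} is $2n + c_\tau$, whereas $C(\MM) = n + \mathcal{O}(\sqrt{n})$. This refutes the conjecture of \cite[Section 6]{JKV} that the upper bound is tight up to $c_\tau$.

\section{Conclusion}\label{sec:conclusion}

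We have derived the bounds of \cite{JKV} on the description complexity of unary models, and the asymptotics of its expectation, from one counting formula and one back-and-forth lemma. We have also shown that in full $\FO$, over a fixed unary vocabulary, the lower bound has the correct leading term as $n_{t-1} \to \infty$.

We leave open whether the square-root error term in Theorem \ref{thm:tight} can be reduced. The sentences used there can have rank larger than $n_{t-1} + 1$, so they also leave open the leading term of $C_d$ in general.

\end{document}
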